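# Global tracking and parameter identification by back propagation in systems with a multilayer sigmoidal network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive control of a noise-free discrete-time plant in which the control enters additively. The unknown nonlinearity is an irreducible sigmoidal network whose depth and widths are arbitrary but known. The controller cancels the estimated nonlinearity and adapts all weights by normalized back propagation, with projection onto a known ball whose center is irreducible. Two random devices are used. The scalar gain, kept below an explicit bound, is jittered and occasionally set to zero, and a probing signal is added whose amplitude is driven by past prediction errors. For every bounded reference and every initial condition allowed by the projection, all signals are bounded. With probability one, the tracking error and the probing signal tend to zero, and the weights converge to the true ones up to symmetry. The reference need not be exciting. No useful bound on the transient is obtained.

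## 1 Introduction

Kojić and Annaswamy [1] set out to explain why neural networks work in nonlinear control over regions much larger than local stability theory allows. As a first step, they proved that back propagation identifies a static network with two sigmoidal nodes and two unknown weights from almost every positive initial condition. The question behind their result concerns the closed loop. For linear plants, a normalized gradient law with certainty equivalence tracks any bounded reference globally [2]. The corresponding scheme with a multilayer network was proposed in [3], but its analysis requires initial weights close to the true ones [4]. Other designs dominate the nonlinearity in the weights by robust feedback [5, 6], or use special estimators for convex or monotone parameterizations [7]. Stochastic control of nonlinearly parameterized plants has recently been treated in [8, 9]. We know of no earlier global proof of tracking and identification for a multilayer network adapted by back propagation in closed loop.

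Global results for stochastic gradient descent assume that the noise can carry the estimate to a global minimum [10, 11], and convergence from arbitrary initial weights is left open in [12]. For a network this assumption is a real difficulty, because the gradient noise degenerates on invariant sets [13, 14]. Feedback adds two further difficulties. The inputs of the network depend on the estimate, and any excitation must vanish if tracking is to be exact.

In this paper we prove global tracking and identification, with probability one, for networks of every depth and width. The plant is noise-free and irreducible, its architecture and a bound on its weights are known, and the algorithm is projected and randomized. The starting point is the observation in [1] that the dynamics are organized by the sets on which the output error vanishes. We examine these sets in the space of inputs. Inputs on their two sides move the weights in opposite directions, and Ax's transcendence theorem shows that these directions generically span the parameter space. This leads to a proof that back propagation has no traps. We then close the loop with a probing signal that can die out only when the weights are correct. Vanishing excitation is a classical device [15]; here its amplitude is set by the prediction error.

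## 2 Main result

The plant is

$$y_{t+1}=f(\theta^*,u_t)+v_t,\qquad u_t=(y_t,\dots,y_{t-d+1}),\tag{1}$$

where $v_t$ is the control. The function $f$ is a fully connected network with $m\ge1$ hidden layers:

$$h^0=u,\quad z^l=W^lh^{l-1}+b^l,\quad h^l=\sigma(z^l),\quad f(\theta,u)=a\cdot h^m+c,\tag{2}$$

with $\sigma(z)=1/(1+e^{-z})$. The activation in [1] is $2\sigma-1$, which gives the same class of functions.

We set $W^{m+1}=a^T$, $z^{m+1}=f$ and $\delta_j=\partial f/\partial z_j$. We write $\theta=(x,c)\in\mathbb R^P$, where $x$ contains all parameters except $c$, and

$$f=G(x,u)+c,\qquad f^*=f(\theta^*,\cdot),\qquad e(\theta,u)=f(\theta,u)-f^*(u).$$

The symbol $\nabla$ denotes the gradient in $\theta$.

**Definition 2.1** *The vector $x$, or the state $(x,c)$, is reducible if one of the following holds, and irreducible otherwise:*

- *(E1) all incoming weights of some hidden node are zero;*
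- *(E2) all outgoing weights of some hidden node are zero;*
- *(E3) two nodes of one hidden layer have equal incoming weights and biases;*
- *(E4) two nodes of one hidden layer have opposite incoming weights and biases.*

The reducible vectors form a finite union $E$ of proper linear subspaces. We assume the following.

**(A1)** $d\ge2$, the architecture is known, and $x^*$ is irreducible.

**(A2)** $x^*$ lies in a known ball $X=\{|x-x^\circ|<R\}$ whose center is irreducible.

**(A3)** The reference $r_t$ is a bounded deterministic sequence.

A first-order plant is covered by taking $d=2$ with zero weights on $y_{t-1}$. Given any bound on $x^*$, almost every center satisfies (A2) with a suitable $R$.

Let $\Pi$ be the Euclidean projection onto $\Theta=\overline X\times\mathbb R$, and let

$$M=\sup_{\theta\in\Theta,\ u\in\mathbb R^d}\frac{|\nabla f(\theta,u)|}{\sqrt{1+|u|^2}}\in[1,\infty).$$

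This constant depends only on $X$ and the architecture. The controller is

$$v_t=r_{t+1}-f(\theta_t,u_t)+\rho_t\omega_t,\tag{3}$$

$$\theta_{t+1}=\Pi\Big(\theta_t-\frac{s_t\,e_t}{1+|u_t|^2}\nabla f(\theta_t,u_t)\Big),\tag{4}$$

$$\rho_{t+1}=\max\{H(|e_t|),\ \lambda_t\rho_t\}.\tag{5}$$

Here $e_t=e(\theta_t,u_t)=f(\theta_t,u_t)+v_t-y_{t+1}$ is the measured prediction error. The design variables satisfy two conditions.

**(A4)** $(\omega_t)$, $(\lambda_t)$ and $(s_t)$ are independent i.i.d. sequences. The variable $\omega_t$ is uniform on $[-1,1]$, and $\lambda_t$ is uniform on $\{1/2,1\}$. The gain satisfies $0\le s_t\le1/(4M^2)$ and $\mathbb P(s_t=0)>0$, and its support contains a nondegenerate compact interval $J\subset(0,\infty)$.

**(A5)** $H$ is continuous and increasing, $H(0)=0$, $H(\tau)\ge2\tau$, and $H(\tau)/\tau^\alpha\to\infty$ as $\tau\downarrow0$ for every $\alpha>0$.

The probability of a zero gain and the length of $J$ may both be arbitrarily small. An example of (A5) is $H(\tau)=2\tau+\epsilon_0/\log(2+1/\tau)$, with any $\epsilon_0>0$. From (1) and (3),

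$$y_{t+1}-r_{t+1}=\rho_t\omega_t-e_t.\tag{6}$$

Define

$$L=\{\theta\in\Theta: e(\theta,\cdot)\equiv0\},\qquad D(\theta)=\operatorname{dist}(\theta,L),\qquad D_t=D(\theta_t).$$

We shall prove that $y_t-r_t$, $\rho_t$ and $D_t$ tend to zero almost surely. Lemmas 2.1–2.4 concern the gradient on the zero set of $e$. Lemmas 2.5–2.7 exclude traps, and Lemma 2.8 measures the excitation supplied by a small probe.

Three known facts are used. A hypersurface always means a connected real-analytic submanifold of codimension one.

**(P1)** Let $\zeta_1,\dots,\zeta_n$ be analytic on a connected $k$-dimensional analytic submanifold of $\mathbb R^d$, and linearly independent over $\mathbb Q$ modulo constants. If they belong to the field $\mathbb C(u,e^\zeta)$ of functions on that submanifold, then this field has transcendence degree at least $n+k$.

Indeed, Ax's theorem [16] gives degree at least $n+\operatorname{rank}d\zeta$ for $\mathbb C(\zeta,e^\zeta)$. When the coordinates of $u$ are adjoined, each one that raises the rank of the differentials also raises the transcendence degree.

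**(P2)** An analytic function that takes both signs on an open ball changes sign across some hypersurface. This follows from the stratification of its zero set [17], since the strata of codimension at least two do not disconnect the ball.

**(P3)** If $|g^{(k)}|\ge1$ on an interval, with $k\ge1$, then $\{|g|\le\tau\}$ has length at most $C_k\tau^{1/k}$ [18].

We begin with two lemmas on identifiability. Results of this kind are known; see [19, 20, 21] for uniqueness of the weights and [22, 23] for independence of the partial derivatives. We give short proofs because their construction is needed later. The argument with poles is classical.

**Lemma 2.1** *Suppose that in each layer of a network (2) the functions $z_j^l(u)$ are nonconstant and pairwise distinct up to sign. Then, for each $l$, the functions $1$, $h_j^l$, $(h_j^l)^2$ are linearly independent over the field $F_{l-1}=\mathbb C(h^0,\dots,h^{l-1})$.*

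**Proof:** We use induction on $l$. Choose integer combinations $\zeta^l=(\zeta_i^l)$ of the $z_j^l$ that form a basis of the group they generate modulo constants. Then $z_j^l=k_j\cdot\zeta^l+\beta_j$, with nonzero integer vectors $k_j$ and real $\beta_j$, and $F_l=F_{l-1}(e^{\zeta^l})$.

The components of $\zeta^1,\dots,\zeta^l$ are independent over $\mathbb Q$ modulo constants. Otherwise, a relation whose highest layer is $k\ge2$ would put a nonconstant affine function of $h^{k-1}$ in $F_{k-2}$, contrary to the induction hypothesis. By (P1), the components of $e^{\zeta^l}$ are algebraically independent over $F_{l-1}$.

The functions in the statement are rational in $e^{\zeta^l}$ with constant coefficients. It therefore suffices to show that these rational functions are independent over $\mathbb C$. Substitute $\zeta^l=\tau w$, where $w$ has rationally independent real entries. We obtain functions $\sigma(\alpha_j\tau+\beta_j)$, with $\alpha_j\ne0$ and with the pairs $(\alpha_j,\beta_j)$ distinct up to sign. Since $\sigma(-z)=1-\sigma(z)$, we may assume $\alpha_j>0$.

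Among the nodes occurring in a linear relation, take one with the largest $\alpha_j$. Its simple pole $\tau=(i\pi-\beta_j)/\alpha_j$ is not a pole of any of the others. Both of its coefficients must therefore vanish, a contradiction. ∎

By induction on the layers, Lemma 2.1 applies to every irreducible network. In Lemmas 2.2–2.6, the estimator has the depth of the plant but is allowed to have smaller widths.

**Lemma 2.2** *(a) If $x$ is irreducible, the components of $\nabla f(\theta,\cdot)$ are linearly independent on every nonempty open set.*

*(b) If $G(x,\cdot)-f^*$ is constant, the widths are those of the plant, and $x$ arises from $x^*$ by permuting nodes and applying $\sigma(-z)=1-\sigma(z)$. In particular, $L$ is finite and its points are irreducible.*

**Proof:** (a) Let a dot denote a directional derivative in $\theta$. If $\dot z^{l+1}=0$, then for every node $i$ of layer $l+1$,

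$$\dot b_i+\sum_j\dot W_{ij}h_j^l+\sum_jW_{ij}\dot z_j^l\big(h_j^l-(h_j^l)^2\big)=0.$$

Since $\dot z_j^l\in F_{l-1}$, Lemma 2.1 gives $\dot b_i=\dot W_{ij}=W_{ij}\dot z_j^l=0$. No column of $W^{l+1}$ vanishes, so $\dot z^l=0$. Descending from $\dot f=0$ shows that the direction is zero.

(b) In each layer, choose representatives up to sign of the nonconstant functions $z_j^l$ of both networks. These form a network to which Lemma 2.1 applies. Every top node of the plant has a nonzero coefficient in $f^*$, and hence occurs in the estimator up to sign. This exhausts the top layer of the estimator.

Every node of the plant's preceding layer occurs in one of these top nodes, so the argument can be repeated downwards. Once the nodes are matched, linear independence determines the weights. ∎

**Lemma 2.3** *Let $\Lambda,z,\psi$ be analytic on $\mathbb R^d$, with $\Lambda$ nonconstant. For almost every $(\alpha,\beta)\in\mathbb R^2$, the function $z$ is constant on every hypersurface on which both $\Lambda$ and $\alpha\sigma(z+\beta)+\psi$ are constant.*

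**Proof:** Call a line admissible if it contains two rational points and $\Lambda$ is nonconstant on it. There are countably many admissible lines, and they meet every hypersurface in a dense subset.

If the conclusion fails, there are points $p_0,p_1,p_2$ on admissible lines with distinct values of $z$, a common value $\kappa$ of $\Lambda$, and

$$\alpha(\sigma_i-\sigma_0)+\psi(p_i)-\psi(p_0)=0,\qquad i=1,2,\tag{7}$$

where $\sigma_i=\sigma(z(p_i)+\beta)$. Since $\sigma'=\sigma-\sigma^2$, the Jacobian of (7) in $(\alpha,\beta)$ is $\pm\alpha\prod_{i<j}(\sigma_i-\sigma_j)$. It is nonzero when $\alpha\neq0$, which we may assume.

Only countably many $\kappa$ are critical values of $\Lambda$ on an admissible line. Each is attained at countably many points of these lines, and so contributes countably many pairs $(\alpha,\beta)$. For the other values, the $p_i$ lie on three of countably many analytic inverse branches $p(\kappa)$. By the implicit function theorem, the resulting pairs lie on countably many analytic curves. ∎

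When the data depend analytically on further parameters, the three-point condition defines a $\sigma$-compact set. Fubini's theorem therefore applies to Lemma 2.3.

**Lemma 2.4** *For almost every $x$, the following holds for every $c$: the components of $\nabla f(\theta,\cdot)$ are linearly independent on every hypersurface $Z$ on which $e(\theta,\cdot)=0$.*

**Proof:** Let $z_1,\dots,z_n$ be the hidden preactivations of the estimator. Let $\zeta_1^*,\dots,\zeta_{n^*}^*$ be the bases constructed for the plant in Lemma 2.1. We first show that, for almost every $x$, no nontrivial integer combination $\Lambda$ of these $n+n^*$ functions is constant on any such $Z$. It suffices to treat one combination.

For almost every $x$, the function $\Lambda$ is nonconstant on $\mathbb R^d$. This is clear if it involves only $\zeta^*$. Otherwise, take a node $j$ in the highest estimator layer $l$ that it involves. Then $\Lambda$ is affine in $W_{j1}^l$, and the slope is a nonzero multiple of $h_1^{l-1}$, which is nonconstant for almost every $x$.

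Suppose that $\Lambda$ is constant on $Z$. It depends on a top-layer pair $(a_j,b_j^m)$ only through an additive constant. Apply Lemma 2.3 to each such pair and to the function $G-f^*$. Outside a null set of $x$, all $z_j^m$ are then constant on $Z$, and hence so is $f^*$.

Now apply Lemma 2.3 with $f^*$ in place of $\Lambda$, to the function $z_1^{l+1}$ and the pairs $(W_{1j}^{l+1},b_j^l)$, for $l=m-1,\dots,1$. Outside another null set, $z_1^1$ is constant on $Z$. Thus $f^*$ is constant on a hyperplane normal to the first row of $W^1$.

Only countably many normal directions have this property. Indeed, if $f^*$ is constant on two nonparallel hyperplanes, then all hyperplanes on which it is constant lie in one level set. That level set has countably many points on lines admissible for $f^*$, and each of the hyperplanes is spanned by such points. Since $d\ge2$, these directions form a null set. This proves the first claim.

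By (P1), the field $\mathbb C(u,h,e^{\zeta^*})$ of functions on $Z$ has transcendence degree at least $d-1+n+n^*$. Suppose that $\nu\cdot\nabla f=0$ on $Z$, with $\nu\ne0$ and $x$ irreducible. This is a polynomial relation between $u$ and the $n$ activations $h$, and it is nontrivial by Lemma 2.2(a). Hence $\mathbb C(u,h)$ has degree at most $d-1+n$ on $Z$, and the components of $e^{\zeta^*}$ are algebraically independent over it.

But $f^*$ is a nonconstant rational function of $e^{\zeta^*}$, and on $Z$ it equals $a\cdot h^m+c$. This is a contradiction. ∎

We next treat the input and the gain as controls. Fix a closed ball $U\subset\mathbb R^d$ of radius at most $1/4$. For $u\in U$ and $s\in J$, put

$$T_{u,s}\theta=\theta-\tilde s\,e(\theta,u)\,\Gamma\nabla f(\theta,u),\qquad \tilde s=\frac{s}{1+|u|^2}.$$

Two systems are needed.

- The *projected system* has the widths of the plant, $\Gamma=I$, and steps $\Pi T_{u,s}$.
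- A *free system* has steps $T_{u,s}$, and $X$ is replaced by $\mathbb R^{P-1}$. Each hidden node has a multiplicity $\mu_j>0$, and the inputs and output have multiplicity one. The diagonal matrix $\Gamma$ has entry $\mu_j/\mu_i$ for $W_{ij}$ and $1/\mu_i$ for $b_i$.

A set is invariant if every step maps it into itself. A *minimal set* is a nonempty compact invariant set with no proper subset of the same kind. Define

$$I_x=\{c: e((x,c),\cdot)\text{ takes both signs on }U\},\qquad \Omega=\{(x,c):x\in X,\ c\in I_x\}.$$

The set $\Omega$ is open, and each $I_x$ is an open interval. By Lemma 2.2(b), the set $X'=\{x\in X:I_x\ne\emptyset\}$ omits only finitely many points of $X$.

A *crossing* of $\theta$ is an interior point of $U$ such that $e(\theta,\cdot)$ takes both signs in each of its neighborhoods. Inputs near a crossing $u$ produce arbitrarily small steps whose directions tend to either of $\pm\Gamma\nabla f(\theta,u)$.

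The next proof uses a standard accessibility argument [24] and Bony's exterior-ball argument [25].

**Lemma 2.5** *In either system, let $K$ be a closed invariant set in which irreducible states are dense. If $K$ meets $\Omega$, then $K\supset\Omega$.*

**Proof:** (i) Let $\theta\in K\cap\Omega$ be irreducible, and let $B$ be a small ball about a crossing. Consider $P$ steps with inputs $u_i\in B$ and gains $s_i$ in a bounded open interval containing $0$ and $J$. All the resulting states stay near $\theta$, so no projection occurs.

At $s_1=\dots=s_P=0$, the derivative of the final state in $s_i$ is a nonzero multiple of $e(\theta,u_i)\Gamma\nabla f(\theta,u_i)$. By Lemma 2.2(a), the $u_i$ can be chosen so that these vectors form a basis. The Jacobian in the gains is analytic, and is therefore nonzero at some interior point of $J^P$. Thus $K$ contains open sets arbitrarily near $\theta$. In particular, states whose $x$ satisfies Lemma 2.4 are dense in $K\cap\Omega$.

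(ii) Call a state of $\Omega$ *spanning* if the gradients at its crossings span $\mathbb R^P$. This is an open condition, because sign changes persist under perturbation.

Every spanning state of $K$ is interior to $K$. Otherwise, choose a nearby point $\tilde\theta\notin K$ and a point $\theta'\in K$ nearest to it. Then $\theta'$ is spanning, so $(\tilde\theta-\theta')\cdot\Gamma\nabla f(\theta',u)\ne0$ at some crossing $u$. A small step of the appropriate sign gives a point of $K$ nearer to $\tilde\theta$, which is impossible.

If $x$ satisfies Lemma 2.4, then by (P2) every state of $\{x\}\times I_x$ is spanning. Hence $K$ contains this whole segment if it meets it. By (i) and passage to the limit, the same is true for every $x$. Therefore

$$K\cap\Omega=\{(x,c):x\in A,\ c\in I_x\}$$

for a nonempty set $A$ that is closed in $X'$.

(iii) Every irreducible point of $A$ is interior to $A$. Otherwise, choose a nearby $\tilde x\notin A$ and a nearest point $x'\in A$, which is again irreducible. For a dense set of $u\in U$ we have $\nabla_u(G(x',u)-f^*(u))\ne0$, and such an interior $u$ is a crossing of some $(x',c)\in K$. As in (ii),

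$$(\tilde x-x',0)\cdot\Gamma\nabla f((x',c),u)=0.$$

The gradient does not depend on $c$, so this contradicts Lemma 2.2(a).

(iv) It follows that $A\setminus E$ is a nonempty union of components of $X'\setminus E$. These components can be separated only by the hyperplanes in $E$. Each such hyperplane has the form $W_{ij}=0$, with $j$ a hidden node.

On this hyperplane, $\partial f/\partial W_{ij}=\delta_ih_j$ is not identically zero, since it is positive when all higher weights are positive. At a generic point of a wall between two components, we can therefore choose $u$ and $c$ so that $u$ is a crossing and $\delta_ih_j\neq0$. If $A$ contains one of the two components, it contains this point of the wall, and a small step enters the other component. Hence $A=X'$. ∎

**Lemma 2.6** *No minimal set of a free system meets $\Omega$.*

**Proof:** Take a counterexample $K$ with the fewest hidden nodes. States with $e\equiv0$ are fixed, so $K$ contains none of them.

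Choose a state of $K$ that lies in as few of the subspaces (E1)–(E4) as possible. Let $\mathcal V$ be the collection of these subspaces, and let $K_0$ be the set of states of $K$ that lie in exactly this collection.

For $\theta\in K_0$, all but finitely many points of the line $s\mapsto T_{u,s}\theta$ lie only in subspaces that contain the whole line. Such subspaces belong to $\mathcal V$. For $s\in J$ these points are in $K$, and hence in $K_0$. Thus $\overline{K_0}$ is invariant and equals $K$.

If $\mathcal V$ is empty, Lemma 2.5 makes $K$ unbounded. So one of the relations (E1)–(E4) holds throughout $K$.

We claim that no identity

$$\sum_iw_i\delta_i\equiv0\ \text{ on }K\times U,\qquad w_i=\sum_j\alpha_jW_{ij},\tag{8}$$

can hold, where $j$ runs over a hidden layer, $i$ runs over the next layer, and the $\alpha_j\ge0$ are constants, not all zero. Put $S=\sum_j\alpha_j\mu_jh_j>0$. A step changes $w_i$ by $-\tilde seS\delta_i/\mu_i$. By (8), it increases $\sum_i\mu_iw_i^2$ by exactly

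$$\tilde s^2e^2S^2\sum_i\delta_i^2/\mu_i.$$

The maximizers of $\sum_i\mu_iw_i^2$ in $K$ thus form an invariant set, which must be $K$. Since $e\not\equiv0$, analyticity gives $\delta_i\equiv0$ for every $i$. As $\delta_i=\sigma'(z_i)\sum_kW_{ki}\delta_k$, this is (8) one layer higher. Continuing to the output, where $\delta=1$, proves the claim.

Relation (E2) gives (8) directly. Invariance of (E1) gives $\delta_j\equiv0$, and hence (8). Invariance of (E4), applied to the biases, gives $\delta_j/\mu_j+\delta_{j'}/\mu_{j'}\equiv0$. This is again (8), because $\sigma'$ is even.

There remains (E3), whose invariance gives $\delta_j/\mu_j=\delta_{j'}/\mu_{j'}$. Merge the two nodes, adding their outgoing weights and their multiplicities. The output and all other $\delta$'s are unchanged, and the merged node has $\delta=\delta_j+\delta_{j'}$. The definition of $\Gamma$ now shows that merging commutes with every step on $K$. The image of $K$ is a counterexample with fewer nodes. ∎

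**Lemma 2.7** *In the projected system, every state of $\Theta$ can be brought arbitrarily close to $L$ in finitely many steps.*

**Proof:** The output bias obeys

$$c^+-c^*=(1-\tilde s)(c-c^*)-\tilde s\,\big(G(x,u)-G(x^*,u)\big).\tag{9}$$

Hence the closure of the reachable set is compact and invariant, and it contains a minimal set $K$. Suppose that $K\cap L=\emptyset$.

*(i) Some state of $K$ has $c\in I_x$.* Otherwise, each state has $e\ge0$ on $U$ or $e\le0$ on $U$. Say the first kind occurs, and take such a state with the least $c$. Apply an input with $e>0$. The error at that input changes by at most $sM^2e\le e/4$, so the new state is of the same kind. Its bias $c$ is smaller, a contradiction.

*(ii) Irreducible states are dense in $K$.* By (9) and minimality, $|c-c^*|\le2RM\max_U\sqrt{1+|u|^2}$ on $K$. Since $U$ has radius at most $1/4$, any state of $K$ with $x=x^\circ$ has $|e|\le4RM\sqrt{1+|u|^2}$. Its steps have length at most $R$ and are not projected.

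Call $x\ne x^\circ$ *radial* if $\nabla_xf=\kappa(u)(x-x^\circ)$ for all $u$. Then $\kappa$ never vanishes, since $\partial f/\partial a_1>0$. Suppose that the layers below $l$ agree with those of $x^\circ$. Then $h_1^{l-1}$ is nonconstant, while $\delta_i^l$ and $\delta_i^lh_1^{l-1}$ are both constant multiples of $\kappa$. Thus $\delta^l=0$, and layer $l$ also agrees with $x^\circ$. By induction, all hidden layers agree, and $\delta^m=0$ gives $a=0$. The $h_j^m$ are proportional, so the top layer has one node. Hence there is at most one radial point $\bar x$, and it is reducible.

Now let a state of $K$ have $x$ neither radial nor equal to $x^\circ$. For a dense set of $u$, the $x$-components of $T_{u,s}\theta$ move along a line that misses $x^\circ$. Those that are projected land at distinct points of a circle centered at $x^\circ$. A subspace containing three of these points contains $x^\circ$, so by (A2) only finitely many of them lie in $E$.

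A line through an irreducible point also meets $E$ only finitely often. Thus an irreducible state of $K$ has irreducible successors for a dense set of $(u,s)$. The closure of the irreducible states of $K$ is therefore invariant, and is either $K$ or empty.

Suppose that it is empty. By (i) and Lemma 2.6, some step from $K$ is projected, and so are all nearby steps from the same state. By the circle argument, that state has $x=\bar x$. Steps from $\bar x$ change only $c$ and the scalar $a$, and any $a\ne0$ would be irreducible. Hence $K\cap\{x=\bar x\}$ is invariant and equals $K$. But at the state given by (i), some step moves $a$ towards $a^\circ\neq0$. This is a contradiction.

*(iii) $K$ meets $\Omega$.* Otherwise, all states of $K$ with $c\in I_x$ lie on $\partial\Theta$. Choose an irreducible one. Small steps near it remain on $\partial\Theta$, so they equal $T_{u,s}$ followed by radial normalization of $x-x^\circ$. This map is analytic, and the argument of Lemma 2.5(i) applies to it in the tangent space of $\partial\Theta$.

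Thus $K$ contains a relatively open subset of $\partial\Theta$ near the chosen state. In particular, it contains a segment $\{x'\}\times I$, with $x'$ irreducible and $I\subset I_{x'}$ an open interval. The crossings of these states cover an open set of inputs. At each of them $(x'-x^\circ)\cdot\nabla_xf=0$, since otherwise a small step would enter $\Omega$. This contradicts Lemma 2.2(a).

Lemma 2.5 now gives $K\supset\Omega$. Since $\theta^*\in\overline\Omega$, this contradicts $K\cap L=\emptyset$. ∎

**Lemma 2.8** *Let $\Theta_0\subset\Theta$ be compact and let $Q\subset\mathbb R^d$ be a cube. There are $C,\alpha>0$ such that, for all $\theta\in\Theta_0$ and $\tau>0$,*

$$\operatorname{vol}\{u\in Q:|e(\theta,u)|<\tau D(\theta)\}\le C\tau^\alpha.$$

**Proof:** Consider the functions $e(\theta,\cdot)/D(\theta)$ with $\theta\in\Theta_0\setminus L$. Their limits as $\theta\to\bar\theta\in L$ have the form $\nu\cdot\nabla f(\bar\theta,\cdot)$ with $|\nu|=1$, and are nonzero by Lemma 2.2. The closure of the family in $C^\infty$ is therefore a compact set of nonzero analytic functions.

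Near each such function and each point of $Q$, a derivative of some order along a fixed direction is bounded away from zero. Apply (P3) along that direction and take a finite cover. ∎

We can now prove the main result.

**Theorem 2.1** *Under (A1)–(A5), for all initial values $u_0\in\mathbb R^d$, $\theta_0\in\Theta$ and $\rho_0>0$, the closed loop (1), (3)–(5) has the following properties:*

*(i) all signals are bounded by a deterministic constant;*

*(ii) with probability one, $\rho_t\to0$ and $y_t-r_t\to0$;*

*(iii) with probability one, $\theta_t$ converges to a point of $L$, that is, to $\theta^*$ up to the symmetries in Lemma 2.2(b).*

**Proof:** The function $G$ is bounded on $\overline X\times\mathbb R^d$. By (9), $\theta_t$ stays in a deterministic compact set $\Theta_0$, so $e_t$ is bounded. Equations (5), (6) and (3) then give $0<\rho_t\le\bar\rho$, confine $u_t$ to a cube $Q$, and bound $v_t$. This proves (i).

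Let $\mathcal F_t$ be generated by the random variables drawn before time $t$. Then $u_t,\theta_t,\rho_t$ and $e_t$ are $\mathcal F_t$-measurable. The constants below do not depend on $t$, so the estimates also hold at stopping times. The rest of the proof has three steps.

**Step 1:** There is $D_*>0$ such that $\mathbb P(\rho_n\to0\mid\mathcal F_t)\ge1/2$ whenever $D_t<D_*$.

**Step 2:** For each $\epsilon>0$ there is $p(\epsilon)>0$ such that, whenever $\rho_t\ge\epsilon$, the estimate reaches $\{D<D_*\}$ with conditional probability at least $p(\epsilon)$.

**Step 3:** For each $\epsilon>0$ there is $\eta>0$ such that $\mathbb P(\sup_{n\ge t}\rho_n>\eta\mid\mathcal F_t)\ge1/2$ whenever $D_t\ge2\epsilon$.

We first record an excitation estimate. Put $s_*=\min J$, and condition on the event

$$s_t=\dots=s_{t+d-1}=0,\qquad\lambda_t=\dots=\lambda_{t+d-1}=1,\qquad s_{t+d}\ge s_*.$$

This event has a fixed positive probability. On it, $\theta_{t+d}=\theta_t$, and by (6) the conditional density of $u_{t+d}$ is at most $(2\rho_t)^{-d}$. Lemma 2.8 therefore gives $p,\kappa,N>0$ such that

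$$\mathbb P\big(\theta_{t+d}=\theta_t,\ s_{t+d}\ge s_*,\ |e_{t+d}|\ge\kappa\rho_t^ND_t\ \big|\ \mathcal F_t\big)\ge p.\tag{10}$$

**Proof of Step 1:** Let $\bar\theta\in L$ be nearest to $\theta_t$. Then

$$(\theta_t-\bar\theta)\cdot\nabla f(\theta_t,u_t)=e_t+O(D_t^2).$$

Since $\Pi$ is nonexpansive and $\tilde s_t|\nabla f|^2\le1$, we obtain

$$D_{t+1}^2\le D_t^2\exp(C|e_t|-q_t),\qquad q_t=\tilde s_te_t^2/D_t^2\in[0,1].\tag{11}$$

Set $q_t=1$ if $D_t=0$. By (10), there is $\kappa_1>0$ with $\mathbb E[q_{t+d}\mid\mathcal F_t]\ge4\kappa_1\rho_t^{2N}$.

Since $e^{-q}\le1-q/2$ on $[0,1]$, the exponentials of the partial sums of

$$\tfrac12\mathbb E[q_{k+d}\mid\mathcal F_k]-q_{k+d},\qquad k\ge t,$$

form a supermartingale along each residue class modulo $d+1$. Apply the maximal inequality to each class at level $2d+2$. With conditional probability at least $1/2$,

$$\sum_{k=t}^{n-1}q_k\ge2\kappa_1\sum_{k=t+1}^n\rho_k^{2N}-C_1\qquad\text{for all }n>t,\tag{12}$$

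where $C_1>0$ is a constant.

By (A5), there is $D'>0$ such that $D_k\le D'$ implies

$$C|e_k|\le\kappa_1H(|e_k|)^{2N}\le\kappa_1\rho_{k+1}^{2N}.$$

Put $D_*=D'e^{-C_1/2}$. If $D_t<D_*$ and (12) holds, induction in (11) gives $D_n\le D'$ and

$$D_n^2\le D_t^2\exp\Big(C_1-\kappa_1\sum_{k=t+1}^n\rho_k^{2N}\Big)\qquad\text{for all }n>t.\tag{13}$$

If the series in (13) converges, then $\rho_n\to0$. If it diverges, then $D_n\to0$ and $e_n\to0$. In that case too $\rho_n\to0$, because almost surely $\lambda_n=1/2$ infinitely often.

**Proof of Step 2:** We may assume $\epsilon\le1$. Cover the reference windows $\bar r_n=(r_n,\dots,r_{n-d+1})$ by finitely many balls $U_1,\dots,U_\ell$ of radius $\epsilon/10$.

For each ball and each $\theta\in\Theta_0$, Lemma 2.7 supplies a finite list of inputs and gains that leads to $\{D<D_*\}$. By continuity and compactness, finitely many lists suffice. They have lengths at most some $k_0$, and they still work when every entry is perturbed by at most some $\eta\in(0,\epsilon/20]$.

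Consider the times $t+d,t+2d,\dots,t+\ell k_0d$. At $k_0$ of them, the reference window lies in one common ball $U_i$. The regressors at these times consist of disjoint sets of outputs. Take the list for $U_i$ and $\theta_t$, assign its entries to these times, and prescribe the following:

- $\lambda_n=1$ throughout;
- the gain is within $\eta$ of its listed value at each assigned time, and is zero at all other times;
- each output belonging to an assigned regressor is within $\eta$ of its listed value.

The prescribed outputs lie within $\epsilon/4$ of the reference. If $|e_n|\le\frac34\rho_n$ and $\rho_n\ge\epsilon$, then by (6) the conditional density of $y_{n+1}-r_{n+1}$ is at least $1/(2\bar\rho)$ on $[-\epsilon/4,\epsilon/4]$. The prescriptions for that time are then met with probability bounded below. If instead $|e_n|>\frac34\rho_n$, then (5) gives $\rho_{n+1}\ge\frac32\rho_n$.

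Thus, with probability at least some $p_1(\epsilon)>0$, within a bounded time either $D<D_*$ or the amplitude reaches $\frac32\rho_t$. In the second case we start again. Since $\rho\le\bar\rho$, that case can occur at most $\log_{3/2}(\bar\rho/\epsilon)$ times in succession. This proves Step 2.

Steps 1 and 2 give $\mathbb P(\rho_n\to0\mid\mathcal F_t)\ge p(\epsilon)/2$ whenever $\rho_t\ge\epsilon$. By Lévy's zero-one law, this conditional probability tends to zero almost surely on the event $\{\rho_n\not\to0\}$. On that event, however, $\rho_t\ge\epsilon$ infinitely often for some $\epsilon$. Hence $\rho_t\to0$ almost surely. Since $2|e_t|\le\rho_{t+1}$, equation (6) proves (ii).

**Proof of Step 3:** Put $t_n=t+n(d+1)$ and $\varrho_n=\rho_{t_n}$. Let $\tau$ be the first $n$ with $\varrho_n>\eta$ or $D_{t_n}<\epsilon$.

Take $\eta<1$ small. For $n<\tau$, (10) and (A5) show that, with conditional probability at least $p$,

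$$\varrho_{n+1}\ge H(\kappa\epsilon\varrho_n^N)\ge\sqrt{\varrho_n}.$$

In every case $\varrho_{n+1}\ge2^{-d-1}\varrho_n$. Write $\hat\varrho_n=\min(\varrho_n,\sqrt\eta)$. After decreasing $\eta$, we have for $n<\tau$

$$\mathbb E\Big[\log\frac1{\hat\varrho_{n+1}}\,\Big|\,\mathcal F_{t_n}\Big]\le\log\frac1{\hat\varrho_n}-1,\qquad\mathbb E[\hat\varrho_{n+1}\mid\mathcal F_{t_n}]\ge2\hat\varrho_n.$$

The first inequality gives $\tau<\infty$ almost surely. Summing the second gives

$$\mathbb E\Big[\sum_{n<\tau}\varrho_n\,\Big|\,\mathcal F_t\Big]\le\sqrt\eta.$$

By (5), $|e_k|\le2^d\varrho_{n+1}$ for $t_n\le k<t_{n+1}$. The estimate therefore moves by at most $C_2\varrho_{n+1}$ during that interval.

Suppose that $D_t\ge2\epsilon$ and that the amplitude never exceeds $\eta$ from time $t$ on. Then $D_{t_\tau}<\epsilon$, so

$$\epsilon\le C_2\Big(\eta+\sum_{n<\tau}\varrho_n\Big).$$

By Markov's inequality, this has conditional probability at most $C_2(\eta+\sqrt\eta)/\epsilon$, which is at most $1/2$ for small $\eta$. This proves Step 3.

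Finally, $\mathbb P(\sup_{n\ge t}\rho_n>\eta\mid\mathcal F_t)$ is a nonnegative supermartingale whose mean tends to zero by (ii). It therefore tends to zero almost surely, and Step 3 gives $D_t\to0$. Since $L$ is finite and $\theta_{t+1}-\theta_t\to0$, statement (iii) follows. ∎

The same argument applies to static identification, the setting of [1]. An arbitrary bounded switching signal suffices, once it is perturbed by an arbitrarily small dither.

**Theorem 2.2** *Assume (A1), (A2) and the conditions on the gain in (A4). Let $\bar r_t\in\mathbb R^d$ be any bounded deterministic sequence, and let $\rho>0$. Apply (4) to the inputs $u_t=\bar r_t+\rho\omega_t$ and outputs $f^*(u_t)$, where the $\omega_t$ are independent, uniform on $[-1,1]^d$, and independent of the gains. Then, for every $\theta_0\in\Theta$, with probability one $\theta_t$ converges exponentially to a point of $L$.*

**Proof:** Estimates (10)–(12) hold with $\rho_t=\rho$. So does (13), since $C|e_k|\le\kappa_1\rho^{2N}$ for small $D_k$. Hence exponential convergence has conditional probability at least $1/2$ from $\{D<D_*\}$.

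In Step 2, take $\epsilon=\min(\rho,1)$. The prescribed inputs now always have probability bounded below, so $\{D<D_*\}$ is reached with probability bounded below from every time. Lévy's zero-one law completes the proof. ∎

In [1], the set on which two nodes coincide is invariant and has to be excluded from the initial conditions. Here it need not be. Lemma 2.6 shows that such a set cannot confine the estimate away from the boundary of the ball, and the projection then breaks the symmetry. Some condition on the center is necessary: if two nodes have the same incoming weights, biases and outgoing weights in both $x^\circ$ and $\theta_0$, they remain identical forever.

The results are qualitative. The probabilities in Step 2 come from compactness and may be extremely small, so the transient may be very long. The proof uses the known architecture, exact measurements and the random gain. It does not cover estimators wider than the plant, or a constant gain applied at every sample.
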